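# Deterministic Parallel Learning of Roots and Parents Using Path Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path query asks whether one vertex of a hidden directed acyclic graph (DAG) can reach another. The root of an $n$-vertex tree can be learned deterministically with $O(n)$ such queries in $O(\log\log n)$ parallel rounds. For multitrees and other DAGs whose ancestor sets are not totally ordered, the known fast method is randomized. We ask how many rounds are needed without randomness. If any two vertices are joined by at most $c$ directed paths, we show that learning a root, or a parent of a given vertex, with $O(n)$ queries takes $\Theta(\log\log n+\log\min\{c,n\})$ rounds. We also give tight bounds for every larger query budget. In particular, finding a minimal element of a partial order with $n$ comparisons per round takes $\Theta(\log n/\log\log n)$ rounds, against Valiant's $\Theta(\log\log n)$ for a total order.

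## 1 Introduction

Suppose that we know the vertices of a DAG, $G=(V,E)$, and can explore its edges only through *path queries*. The query $\mathsf{path}(u,v)$ returns 1 if $G$ has a directed path from $u$ to $v$, and 0 otherwise. Two basic tasks are to learn a *root* (a vertex of in-degree 0) and to learn a *parent* of a given vertex. In a network of edited images, for instance, these amount to identifying an original and identifying an image from which a given one was directly made. Both are subroutines of the parallel reconstruction algorithms in [1, 2].

For $n=|V|$, we use two measures of cost:

- $Q(n)$, the total number of queries.
- $R(n)$, the number of rounds, where all the queries of a round are chosen before any of them is answered.

In a rooted tree, the ancestors of a vertex are totally ordered, so both tasks reduce to finding a maximum. Afshar and Goodrich [1] point out that this reduction fails for multitrees. They replace it with random sampling, which they analyze in terms of the number of directed paths in the graph. We ask whether the randomness is necessary, and whether the number of paths really governs the difficulty of the problem. The answer to both questions is yes.

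**Related Work.** Wang and Honorio [16] study path queries for trees, and Janardhanan and Reyzin [11] study them for almost-trees. Afshar *et al.* [2, Corollary 10] learn the root of a tree deterministically with $O(n)$ queries in $O(\log\log n)$ rounds, using parallel maximum finding [13, 15]. Afshar and Goodrich [1, Lemma 2 and Appendix C] learn a root or a parent with $O(n)$ queries in $O(1)$ rounds with high probability, provided that the roots have $O(n^{1/2-\epsilon})$ paths in total to the starting vertex. Their sampling is in the spirit of Reischuk's selection algorithm [12]. For general DAGs, a folklore deterministic scan finds a root with $n-1$ queries in $n-1$ rounds. We know of no earlier deterministic algorithm with linearly many queries and polylogarithmically many rounds, and of no lower bound beyond Valiant's [15] for total orders.

A root is a minimal element of the reachability order. Sorting a partial order and finding *all* its minimal elements have been studied sequentially [7, 8, 9]. The latter takes $\Theta(wn)$ comparisons at width $w$ [7]. For total orders, tight parallel bounds are known for selection [3], approximate maximum [4], and sorting [5].

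**Our Contributions.** Call $G$ a *$c$-path DAG* if it has at most $c$ directed paths from any vertex to any other. Multitrees are exactly the 1-path DAGs, and almost-trees are 2-path DAGs.

**Theorem 1.** *There is a constant $m_0$ such that the following holds for all integers $c\ge1$ and $n\ge m\ge m_0$. The least number of rounds in which a deterministic algorithm can learn a root of every $n$-vertex $c$-path DAG with at most $mn$ queries is*

$$\Theta\left(\frac{\log\min\{c,n\}}{\log m}+\log\frac{2\log n}{\log m}\right).$$

*The same bound holds for learning a parent of a given non-root vertex. The upper bounds need no assumption on degrees. The lower bounds hold for DAGs with maximum degree at most 4, no transitive edges, and at most two roots (one root, for the parent problem).*

With linearly many queries, then, multitrees with any number of roots are as easy as trees, while general DAGs take $\Theta(\log n)$ rounds. Our hard instances have at most $n^{2/7}$ paths from the roots to any vertex, so the randomized methods of [1] solve them in $O(1)$ rounds.

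**Corollary 1.** *With $n$ queries per round, the deterministic round complexity of learning a root of an arbitrary DAG, or a minimal element of an arbitrary partial order, is $\Theta(\log n/\log\log n)$.*

Section 3 gives an algorithm for DAGs with few paths, Section 4 gives one for all DAGs, and Section 5 proves the lower bound. As in Valiant's model, only queries are charged. We have not tried to optimize the constants, which are large.

## 2 Preliminaries

Logarithms are to base 2 unless indicated. The degree of a vertex is the sum of its in-degree and out-degree. An edge is *transitive* if a longer directed path also joins its endpoints.

**Definition 1 (ancestry).** We write $u\prec v$, and call $u$ an *ancestor* of $v$, if there is a directed path with at least one edge from $u$ to $v$. We write $u\preceq v$ if $u\prec v$ or $u=v$. For $Y\subseteq V$, let $A_Y(v)=\{u\in Y:u\prec v\}$. A *root of $Y$* is a vertex $v\in Y$ with $A_Y(v)=\emptyset$.

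**Definition 2 (clearing and domination).** A vertex $v$ *clears* a set $C$ if $A_C(v)=\emptyset$. A set $W$ clears $C$ if one of its members does. A set $W$ *dominates* a set $Z$ if every $z\in Z$ has some $w\in W$ with $w\preceq z$.

Domination is transitive, and if $W$ dominates $Z$, then $W$ clears every set that $Z$ clears.

It suffices to give algorithms for roots. To learn a parent of $v$, we learn $A_V(v)$ in one round. The subgraph induced by this set has the same reachability relation as $G$ has on it, and it is a $c$-path DAG if $G$ is. Each of its sinks is a parent of $v$. We find a sink by running a root algorithm with the arguments of every query exchanged.

## 3 Learning a Root of a DAG with Few Paths

Valiant's algorithm [15] compares candidates within blocks and keeps one from each block. In a DAG, a block may have many roots, so this need not eliminate anything. However, those roots are pairwise incomparable. Either one of them has few ancestors, or many of them share an ancestor, which multiplies the number of paths. The second outcome can occur only a limited number of times.

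We maintain an *anchor* vertex $v$, a set $X$ of candidates, and a set $U$ of unread vertices, subject to the following invariant:

> Every $x\in X$ satisfies $x\preceq v$, and every root $\rho$ of $G$ with $\rho\preceq v$ lies in $X\cup U$.

Initially $v$ is an arbitrary vertex $v_0$, $X=\emptyset$, and $U=V$. Let $\pi(v)$ be the number of paths from $v$ to $v_0$, with $\pi(v_0)=1$.

The method $\mathsf{reduce}(s,p)$ takes an integer $s\ge2$ and a number $p\ge\max\{|X|,s^3\}$.

1. Split $X$ into at most $2p/s^3$ blocks of size at most $s^3$, and query all ordered pairs within each block. If every block has fewer than $s^2$ roots, keep only these roots in $X$ and return.
2. Otherwise, let $B$ consist of $s^2$ roots of one block, and query all pairs in $X\times B$.
   - (a) If some $x\in X$ is an ancestor of at least $s$ members of $B$, make $x$ the anchor.
   - (b) Otherwise, make the anchor a member of $B$ with the fewest ancestors in $X$.
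3. Query $X$ against the new anchor $v$, and keep only the $x\in X$ with $x\preceq v$.

We say that the call *branches* if it executes Step 2(a).

**Lemma 1.** *A call to $\mathsf{reduce}(s,p)$ uses at most $2s^3p$ queries in three rounds, preserves the invariant, and does not decrease $\pi(v)$. If it branches, it multiplies $\pi(v)$ by at least $s$. Otherwise, it leaves $|X|\le2p/s$.*

*Proof.* The three steps use at most $s^3p$, $s^2p$, and $p$ queries. Step 1 discards no root of $G$. A new anchor is taken from $X$, so it equals or is an ancestor of the old one. Hence $\pi$ does not decrease, and the invariant holds after Step 3.

A directed path contains at most one member of $B$. In Step 2(a), there are therefore at least $s$ distinct paths from $x$ to the old anchor, one through each member of $B$ that $x$ reaches. This gives the factor $s$.

A return in Step 1 leaves at most $s^2\cdot2p/s^3$ candidates. In Step 2(b), we have $\sum_{b\in B}|A_X(b)|\le sp$, so Step 3 leaves at most $1+p/s\le2p/s$ candidates. ∎

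A branching call may discard very little, so we cannot afford to apply it to all of $V$. We instead read $V$ in portions, chosen small enough that all the branching calls together stay within the budget.

**Theorem 2.** *Let $c\le n$, and let $s$ be an integer with $2^{20}\le s\le n^{1/6}$. One can deterministically learn a root of a $c$-path DAG on at most $n$ vertices with $Q(n)\in O(s^3n)$ and $R(n)\in O(\log_s c+\log\log_s n)$.*

*Proof.* Put $\tau=1+\lfloor\log_s c\rfloor$ and $p_0=\max\{\lceil n/\tau\rceil,s^3\}$. Then $p_0\le n$ and $\tau p_0=O(n)$. Every call below has first argument at least $s$, and $\pi(v)\le c$ throughout. Thus fewer than $\tau$ calls branch in the entire execution.

In the first stage, we repeat the following while $U\ne\emptyset$. Move vertices from $U$ to $X$ until $|X|=p_0$ or $U$ is empty, discard in one round the $x\in X$ with $x\not\preceq v$, and call $\mathsf{reduce}(s,p_0)$. After a non-branching call, the next iteration reads at least $p_0/2$ vertices or empties $U$. So there are $O(\tau+n/p_0)=O(\tau)$ iterations, using $O(s^3n)$ queries in total.

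For the second stage, let $s_0=s$, $s_{i+1}=\lceil s_i^{5/4}\rceil$, and $p_{i+1}=2p_i/s_i$. For $i=0,1,\dots$, as long as $p_i\ge s_i^3$, we repeat $\mathsf{reduce}(s_i,p_i)$ until a call does not branch. At that point $|X|\le p_{i+1}$. Since

$$s_{i+1}^3p_{i+1}\le16\,s_i^{-1/4}\cdot s_i^3p_i\le\tfrac12 s_i^3p_i,$$

the non-branching calls cost $O(s^3p_0)$ queries in total, and the branching calls cost $O(\tau s^3p_0)$.

We reach $p_i<s_i^3$ with $i=O(\log\log_s n)$. We then query all pairs in $X$, at a cost of at most $p_i^2\le s_i^3p_i$, and return a root $x$ of $X$. As $U$ is empty, the invariant shows that $X$ is nonempty and contains every root $\rho\preceq x$ of $G$. Hence $x$ is itself a root of $G$. ∎

## 4 Parallel Learning of a Root in Any DAG

Our main subroutine for general DAGs, $\mathsf{shrink}(Y,r)$, takes a set $Y$ of $y\ge2$ vertices and an integer $r\ge2$. It finds a vertex of $Y$ with at most $2y/r$ ancestors in $Y$.

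It runs a tournament in which vertices are replaced by common ancestors. A search for common ancestors can be long, but it is not wasted: the vertex eventually found clears everything that was searched in vain. We show that this pays for the searches, and we schedule them so that the progress is concentrated on a few vertices.

**Cells.** The searches examine fixed subsets of $Y$, called *cells*. The cells form a disperser, whose existence follows from the standard counting argument (cf. Sipser [14]). Expanding graphs play a related role in parallel selection [3, 4].

**Lemma 2.** *For integers $M\ge y$ and $q\ge1$, there are nonempty sets $C_1,\dots,C_M\subseteq Y$, each of size at most $2qr$, such that any $M/q$ or more of them together contain all but at most $y/r$ vertices of $Y$.*

*Proof.* Form each set from $2qr$ independent uniform samples. Fix at least $M/q$ indices and a subset of $Y$ of size greater than $y/r$. The corresponding sets all miss this subset with probability at most $(1-1/r)^{2rM}\le e^{-2M}$. There are at most $2^{M+y}\le4^M<e^{2M}$ such choices. ∎

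The family does not depend on $G$, so it can be fixed without any queries. We use it with

$$h=\lceil\log_r y\rceil,\qquad L=r^h,\qquad g=4r^2,\qquad M=76rL,\qquad q=76rg.$$

Thus $y\le L\le ry$, each cell has $O(r^4)$ vertices, and any $L/g$ cells cover all but at most $y/r$ vertices. Call a subset of $Y$ *good* if one of its members has at most $2y/r$ ancestors in $Y$. By the pigeonhole principle:

$$\text{A set of at most $g$ vertices of $Y$ that clears at least $L$ cells is good.}\tag{1}$$

**Matches.** A *match* receives an input set of at most $rg$ vertices of $Y$, all initially *active*. It processes a sequence of *batches* of previously unused cells.

For each batch, it queries $\mathsf{path}(x,w)$ for every vertex $x$ in the cells of the batch and every input vertex $w\ne x$. Once the whole batch has been queried, it repeats the following step for as long as possible: choose a vertex $x$ of the batch that is an ancestor of at least $2r$ active vertices, declare $x$ a *winner*, and deactivate those vertices.

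If at most $g/2$ active vertices remain, the match *ends* and outputs its winners together with its active vertices. Otherwise, the batch and its cells are *credited* to the match, and the match continues.

**Lemma 3.** *(i) The output of a match has at most $g$ vertices, dominates the input, and clears every cell credited to the match. (ii) If a match has not ended and has at least $L$ credited cells, then its active set is good.*

*Proof.* (i) There are at most $rg/(2r)=g/2$ winners, and each deactivated vertex has a winner as an ancestor. This gives the first two claims.

If any batch was credited, then the final batch deactivated some vertices, so it produced a winner $x$. This $x$ is an ancestor of $2r$ vertices that were active at the end of every credited batch. An ancestor of $x$ in a credited batch would also be an ancestor of those vertices, and the processing of that batch would not have stopped. Hence $x$ clears all credited cells.

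(ii) All but at most $y/r$ vertices of $Y$ lie in credited cells, and each of these is an ancestor of fewer than $2r$ active vertices. There are more than $g/2=2r^2$ active vertices. Their average number of ancestors in $Y$ is therefore at most $y/r+2ry/(2r^2)=2y/r$. ∎

**The Tournament.** Take an ordered complete $r$-ary tree with $L$ leaves. Give each leaf its own cell and, in one round, query all pairs within each of these cells. The output of a leaf is a root of its cell, which clears that cell. Each internal node is a match whose input is the union of its children's outputs. It is *open* from the time all these outputs are available until it ends.

Let $p=\lceil4rL/h\rceil$, so that $4rL\le hp\le5rL$. The method $\mathsf{shrink}$ continues as follows.

1. **Phase 1** lasts $13h$ rounds, or until the top match ends.
   - The first batch of a match has $\max\{1,e/r\}$ cells, where $e$ is the largest final batch size among its children, taking $e=1$ for a leaf. Each later batch is $r$ times as large as the previous one. All sizes are thus powers of $r$.
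   - In each round, scan the open matches in postorder and give each the cells that its current batch still lacks. Stop once $p$ cells have been handed out. A batch may therefore be spread over several rounds.
2. **Phase 2** is run only if the top match has not ended. It lasts $2h$ rounds, or until the top match ends.
   - Let $z$ be the first match in postorder that has not ended. Abandon its incomplete batch, and continue $z$ alone, with one batch of $p$ cells per round.
   - Whenever the running match ends, start its parent in the same way. The parent's input is the union of the outputs of that match and of its *earlier* siblings, all of which have ended.
3. Take the output of the top match if it has ended. Otherwise, take the active set of the running match, together with the output of the last match to end in Phase 2, if there is one. Query all of $Y$ against these vertices, and return one with the fewest ancestors in $Y$.

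Giving priority to the earliest work in sequential order is the depth-first scheduling rule of Blelloch, Gibbons, and Matias [6]. The first half of the next proof is a critical-path argument in the manner of Graham [10].

**Lemma 4.** *If Phase 2 is reached, then during Phase 1 at least $L$ cells were credited to the matches up to and including $z$ in postorder.*

*Proof.* Call these matches *early*. For an early match $u\ne z$, let $e_u$ be the size of its final batch. Let $e_z$ be the prescribed size of the current batch of $z$, which is open since its children precede it.

We first show that the early matches received at least $4rL$ cells. Follow a path from $z$ down to a leaf, always choosing a child whose output became available last. At the start of each round of Phase 1, exactly one match on this path is open. In that round, either it completes a batch, or all $p$ cells go to it and to matches preceding it, which are early.

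If $u'$ is the child of $u$ on the path, then the first batch of $u$ has size at least $e_{u'}/r$. So $u$ has at most $2+\log_r(e_u/e_{u'})$ batches, and the whole path has at most $2h+\log_r e_z$. Now $e_z$ is either 1 or at most $r$ times the size of some completed batch. Therefore

$$e_z\le r\cdot13hp\le65r^2L\le r^{h+9}.$$

The path thus has at most $3h+9\le12h$ batches. In at least $h$ of the $13h$ rounds, then, all $p$ cells went to early matches. This accounts for at least $hp\ge4rL$ cells.

Next, let $\kappa$ be the number of cells credited to early matches, and let $\Phi$ be the sum of $e_u$ over early matches. Each cell they received was credited or belongs to a final or current batch, so $\kappa+\Phi\ge4rL$.

If $u$ has a credited batch, then $e_u$ is $r$ times the size of its last credited batch. Otherwise, $e_u$ is 1 or equals $e_{u'}/r$ for a child match $u'$, which is also early. There are fewer than $L$ matches, and each has at most one parent. Hence

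$$\Phi\le r\kappa+L+\Phi/r,$$

which gives $\Phi\le2r\kappa+2L$. It follows that $(2r+1)\kappa\ge(4r-2)L$, and so $\kappa\ge L$. ∎

**Lemma 5.** *The method $\mathsf{shrink}(Y,r)$ returns a vertex $v\in Y$ with $|A_Y(v)|\le2y/r$, and learns $A_Y(v)$, using $O(r^9y)$ queries in at most $15h+2$ rounds.*

*Proof.* At most $L+15hp\le M$ cells are used, so the supply suffices. We show that the set tested in Step 3 is good.

If the top match ends in Phase 1, its output dominates the outputs of all leaves and so clears their $L$ cells. If it ends in Phase 2, its output dominates the outputs of $z$ and of all preceding matches. It then clears at least $L$ cells by Lemmas 3(i) and 4. In both cases, (1) applies.

Otherwise, fewer than $h$ matches ended in Phase 2, so that phase credited at least $hp\ge2L$ cells. If at least $L$ of them belong to the running match, Lemma 3(ii) applies. If not, at least $L$ belong to matches that ended in Phase 2. The output of the last of these matches dominates the outputs of the others, so (1) applies again.

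Each leaf costs $O(r^8)$ queries. Each of the $O(rL)$ other cells costs $O(r^4\cdot rg)=O(r^7)$, and Step 3 costs $O(r^3y)$. The total is $O(r^8L)=O(r^9y)$. ∎

**Theorem 3.** *For every integer $r\ge2^{110}$, one can deterministically learn a root of any DAG on at most $n$ vertices with $Q(n)\in O(r^9n)$ and $R(n)\in O(1+\log_r n)$.*

*Proof.* Start with $Y_0=V$ and $r_0=r$. If $|Y_i|=1$, return its vertex. Otherwise, let

$$v_i=\mathsf{shrink}(Y_i,r_i),\qquad Y_{i+1}=A_{Y_i}(v_i),\qquad r_{i+1}=\lceil r_i^{11/10}\rceil,$$

and return $v_i$ if $Y_{i+1}$ is empty. Each $Y_i$ contains all ancestors of its members, so the output is a root of $G$. By Lemma 5,

$$r_{i+1}^9|Y_{i+1}|\le2^{10}r_i^{-1/10}\cdot r_i^9|Y_i|\le\tfrac12r_i^9|Y_i|,$$

so the total number of queries is $O(r^9n)$.

A call with $r_i>2n$ takes $O(1)$ rounds and is the last one. Any other call takes $O(\log n/\log r_i)$ rounds. These bounds decrease geometrically and sum to $O(\log_r n)$. ∎

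## 5 Lower Bound

Our adversary keeps a large pool of vertices with no known ancestors. When a vertex receives many more queries than its earlier allowance, the adversary makes it a descendant of the entire pool. To stay consistent, it evicts from the pool the vertices that were previously compared with that vertex. These are few relative to the new queries, so the pool stays large.

The rest of the construction realizes these relations with bounded degree and few paths. As in the classical adversaries [5, 15], independent sets of the query graph supply vertices that can still be ordered freely.

**The Adversary.** Fix integers $m,k\ge1$ and a deterministic algorithm that always makes at most $mn$ queries in $k$ rounds. Put

$$\lambda=24m,\qquad\Delta=\lambda^{k+1},\qquad\ell=2\Delta+3,\qquad T=2\Delta^4,$$

and suppose that $n\ge\Delta^7$. Let $H_j$ be the undirected graph of the pairs queried in rounds $1,\dots,j$, and let $\deg_j$ denote degree in $H_j$.

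After $j$ rounds, $V$ is partitioned into *fixed* vertices and *pools* $P_0,\dots,P_j$. The fixed vertices carry a DAG. Each nonempty pool has a fixed vertex as its *hub*, and the hub of $P_0$ is called $z_j$. The provisional graph $G_j$ consists of this DAG and a temporary edge from each pool vertex to its hub. Initially, a single vertex $z_0$ is fixed and $P_0=V\setminus\{z_0\}$. We maintain four invariants:

- **(a)** $G_j$ agrees with all answers given in rounds $1,\dots,j$.
- **(b)** In $G_j$, we have $z_j\preceq u$ for every fixed $u$, and $u\preceq z_0$ for every $u\in V$.
- **(c)** Every $u\in P_a$ has $\deg_j(u)\le\lambda^{a+1}$.
- **(d)** $P_0$ is nonempty, and every nonempty pool has at least $T$ vertices.

On seeing the queries of round $j$, the adversary performs the update below and then answers according to $G_j$. Here $H$ is the subgraph of $H_{j-1}$ induced by the pool vertices, which has maximum degree at most $\Delta$ by (c). The word *neighbor* always refers to $H$.

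1. **Choose a scaffold.** In each nonempty pool $P_a$, choose sets $J_a^1,J_a^2$ of $\ell$ vertices each. In $P_0$, also choose sets $K^1,K^2$ of $(k+1)\ell$ vertices each. These sets are disjoint, and any two vertices of their union $S$ are at distance at least 3 in $H$.

2. **Choose the vertices to fix.** Call $u\in P_a$ *heavy* if $\deg_j(u)>\lambda^{a+2}$. Let $N$ consist of the heavy vertices, the set $S$, and the neighbors of $S$. If a pool $P_a$ with $a\ge1$ has fewer than $T$ vertices outside $N$, add these to $N$ as well.

3. **Add edges.**
   - Make each $J_a^\alpha$ and each $K^\beta$ a directed path. Add an edge from the last vertex of $J_a^\alpha$ to the hub of $P_a$.
   - Properly color $H[P_a]$ with $\lambda^{a+1}+1$ colors. Each $u\in P_a\cap(N\setminus S)$ has at most one neighbor in $S$, so we can assign it $\alpha,\beta\in\{1,2\}$ such that it has no neighbor in $J_a^\alpha\cup K^\beta$.
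   - Join the vertices with the same pool index $a$, color, $\alpha$, and $\beta$ into a directed path, called a *strand*. Add an edge from a vertex of $K^\beta$ to the start of the strand, and an edge from its end to a non-first vertex of $J_a^\alpha$.
   - For each nonempty $P_a$ and each $\beta$, add an edge from a vertex of $K^\beta$ to the first vertex of $J_a^\beta$. For $a=0$, use the last vertex of $K^\beta$.

   All attachment points on the scaffold are chosen distinct. There is room for this, because at most $2(\Delta+1)=\ell-1$ strands of one pool share a value of $\alpha$, and likewise for $\beta$.

4. **Form the new pools.** Choose $z_j\in P_0\setminus N$ with no neighbor in $N$, and add edges from it to the first vertices of $K^1$ and $K^2$. Fix all of $N'=N\cup\{z_j\}$.
   - The new $P_0$ has hub $z_j$. It consists of the $u\in P_0\setminus N'$ with no neighbor in $N'$ and with $\deg_j(u)\le\lambda$, except for $T$ of them, chosen arbitrarily.
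   - For each $a\ge0$, all other unfixed vertices of the old $P_a$ form the new $P_{a+1}$. Its hub is the first vertex of $J_a^1$.

After round $k$, the algorithm outputs a vertex $v$. The adversary then performs a last update, numbered $k+1$. It chooses $S$ to avoid $v$, takes $N$ to be all the pool vertices, and executes Step 3. The resulting DAG is $G$.

**Lemma 6.** *The construction can be carried out, and $G$ agrees with all the answers. It has maximum degree at most 4, exactly two roots, and the single sink $z_0$. It has at most $\Delta^2$ root-to-sink paths in total, and $v$ is not a root.*

*Proof.* See Appendix A. ∎

Every path in $G$ extends to a root-to-sink path, so $G$ is a $\Delta^2$-path DAG. Deleting its transitive edges changes no answer and preserves all these properties.

Two roots are necessary in this lemma. When a unique root is promised, $\mathsf{path}(u,v)$ rules out $v$ if it returns 1 and rules out $u$ if it returns 0. The usual elimination algorithms for the maximum then apply.

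**Combining the Bounds.** We use Valiant's lower bound [15] in the following form: for $m\ge2$, deterministically finding the maximum of $n$ totally ordered elements with at most $mn$ comparisons per round takes at least $\log\log n-\log\log m-O(1)$ rounds.

*Proof of Theorem 1.* For the upper bound, use Theorem 2 if $c\le n$ and Theorem 3 otherwise, with $s=r=\lfloor m^{1/10}\rfloor$. Both use $O(m^{9/10}n)$ queries, which is at most $mn$ when $m_0$ is large enough. This includes the extra round for the parent problem from Section 2. The stated number of rounds follows from $\log s=\Theta(\log m)$.

For the lower bound, consider a correct $k$-round algorithm, where necessarily $k\ge1$. We may assume that it respects both limits on all inputs, by stopping it whenever it would exceed one. By Lemma 6, we cannot have $(24m)^{7(k+1)}\le\min\{c,n\}$. Hence $k=\Omega(\log\min\{c,n\}/\log m)$. Valiant's bound, applied to directed paths and combined with $k\ge1$, gives the second term.

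For the parent problem, take a hard instance on $n-1$ vertices, add a vertex $w$ with an edge to each root, and reverse all edges. The result has one root and satisfies the same bounds on degrees and paths. The answers to queries involving $w$ are known in advance, and the parents of $w$ are exactly the former roots. Since $mn\le2m(n-1)$, the same lower bound follows. ∎

*Proof of Corollary 1.* Apply Theorem 1 with $c=2^n$, which allows every DAG. Taking $m=\lceil\sqrt{\log n}\rceil$ gives $O(\log n/\log\log n)$ rounds, and splitting these into rounds of at most $n$ queries adds at most $m$ more. Conversely, an algorithm with at most $\log n$ rounds makes at most $n\log n$ queries, so the lower bound applies with $m=\lceil\log n\rceil$. A comparison in a partial order answers a path query and can be simulated by two, so the same bounds hold for comparisons. ∎

## Appendix A. Proof of Lemma 6

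The invariants hold initially. We show that each update is possible and preserves them, and then examine $G$. Note that $k+1\le\Delta/24$.

**The Choices Exist.** We have $|S|\le4(k+1)\ell\le\Delta^2$. Each vertex chosen for $S$ rules out at most $\Delta^2+1$ vertices, including itself. Since $\Delta^2(\Delta^2+1)+1<T$, invariant (d) lets us choose $S$ greedily, even when one more vertex must be avoided.

We next count the vertices excluded from $P_0$ over updates $1,\dots,k$. The sum of degrees in the query graph never exceeds $2mn=\lambda n/12$.

- At most $n/12$ vertices ever have degree greater than $\lambda$.
- A heavy vertex $u\in P_a$ and its neighbors number at most $1+\lambda^{a+1}\le2\deg_j(u)/\lambda$. A vertex is heavy at most once, so this accounts for at most $n/6$ vertices in total.
- In one update, $N'$ has at most $\Delta^2+\Delta^3+kT+1\le\Delta^5$ vertices that are not heavy. Together with their neighbors and the $T$ arbitrary exclusions, they number at most $2\Delta^6$. Over all updates, this is at most $2k\Delta^6\le n/12$.

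The total is at most $n/3$. Hence the choices in Step 4 are always available, and $P_0$ keeps at least $n/2\ge T$ vertices. The new $P_1$ contains the $T$ arbitrarily excluded vertices, and Step 2 leaves every other pool empty or of size at least $T$. This proves (d). Invariant (c) follows from the definition of the new $P_0$ and from the fact that all heavy vertices become fixed.

**The Answers Stay Correct.** Call a vertex *old* if it was fixed before the current update. No new edge leaves an old vertex. All other edges run along the constructed paths or forward in the following order: new pools, $z_j$, the paths $K^\beta$, strands, the paths $J_a^\alpha$, old vertices. So the graph remains acyclic.

Every vertex of the former $P_a$ still reaches the former hub of $P_a$, through $J_a^1$ or $J_a^2$. Also, $z_j$ reaches all of $N$ and $z_{j-1}$. These two facts give (b).

For (a), consider a query $\mathsf{path}(u,w)$ from an earlier round, with $u\ne w$. If $u$ is old, the set it reaches is unchanged. So let $u$ belong to the former $P_a$.

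Suppose first that $w$ is old. If $a=0$, then $u$ reaches every old vertex both before and after the update, by (b). If $a\ge1$, then every edge leaving the former $P_a$ goes to its former hub. Both before and after the update, $u$ therefore reaches $w$ exactly when this hub equals or reaches $w$.

Suppose now that $w$ is not old. Then $w$ had no incoming edge in $G_{j-1}$, so the answer was 0. Moreover, $u$ and $w$ are neighbors in $H$. The table lists every way in which $u$ could now reach $w$, together with the reason that such a pair cannot be neighbors.

| Position of $u$ | Position of $w$ | Reason |
|---|---|---|
| $z_j$ or the new $P_0$ | $N'$ | choices in Step 4 |
| $S$ | $S$ | distance at least 3 |
| $K^\beta$ | a strand with this $\beta$ | choice of $\beta$ |
| a strand | the same strand | same pool and color |
| a strand | its path $J_a^\alpha$ | choice of $\alpha$ |
| the new $P_{a+1}$ | $J_a^1$ | all neighbors of $S$ lie in $N$ |

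So the answer is still 0, which proves (a). The same argument applies to the last update, in which there is no $z_j$ and there are no new pools. Hence $G$ agrees with all the answers.

**Roots and Degrees.** In $G$, the first vertices of the final paths $K^1$ and $K^2$ have no incoming edges. Together they reach all other vertices fixed in the last update, as well as $z_k$, and hence all remaining vertices. They are thus the only roots, and neither is $v$. Every other vertex than $z_0$ reaches $z_0$, so it is the only sink.

Strand vertices have degree at most 2, and scaffold vertices have degree at most 3 when they are fixed. A vertex gains edges later only if it is a hub. A hub has at most two permanent edges when it is fixed. It serves for one update, in which it gains two more. So the maximum degree of $G$ is at most 4.

**Counting Paths.** For $j\le k$, let $f_j$ be the number of paths from $z_j$ to $z_0$, with $f_0=1$. Let $f_{k+1}$ be the number of root-to-sink paths in $G$.

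Every vertex of $J_a^1$ has out-degree 1. The hub of the new $P_{a+1}$ therefore has as many paths to $z_0$ as the hub of the former $P_a$. By induction, just before update $j$, the hub of a nonempty $P_a$ has $f_{j-1-a}$ such paths.

A path counted by $f_j$ first meets an old vertex at the hub of some former pool $P_a$. There is one route to this hub through each strand of $P_a$, and there are two routes that use no strand. That makes at most $4(\lambda^{a+1}+1)+2\le5\lambda^{a+1}$ routes. Assuming inductively that $f_i\le(6\lambda)^i$ for $i<j$, we obtain

$$f_j\le\sum_{a=0}^{j-1}5\lambda^{a+1}f_{j-1-a}\le(6\lambda)^j\sum_{a\ge0}\frac5{6^{a+1}}=(6\lambda)^j.$$

Therefore $f_{k+1}\le(6\lambda)^{k+1}\le\Delta^2$. ∎
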